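# A Scalar Proof of Almost Sure Safety for Networked Control Systems with State-dependent Correlated Fading Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—**This paper revisits the almost sure safety theorem of Hu and Tamba for a nonlinear networked control system (NCS) whose packet losses are driven by a finite Markov decision process. The theorem assumes a pair of comparable Lyapunov functions, no disturbance, and a bound on the conditional probability of the next loss. It is proved here in full, with the original threshold and rate, from one scalar recursion and Markov's inequality. The proof also covers time-varying policies that approach the threshold, which the original statement admits but the original argument misses. The same recursion gives Hu and Tamba's estimate for bounded disturbances. Their companion claim, that a small stationary loss probability ensures safety in expectation, is shown to be false. For a unichain process whose distribution converges, that condition is proved to ensure almost sure safety instead.

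***Note to Practitioners*—**A vehicle that lingers near a wireless link causes losses in bursts. Rare bursts can make the mean control error diverge even when the average loss rate is low and almost every run converges. The average loss test examined here should therefore not be used to certify the mean error.

***Index Terms*—**Networked control system, shadow fading, stochastic safety, fractional moments.

## I. Introduction

### A. Background and Motivation

Machinery moving through a factory obstructs radio links, so packet losses in a wireless control loop inherit the memory of that motion. Hu and Tamba [1] describe the motion by a Markov decision process (MDP). They ask which motion and transmission power policies keep the loop safe.

Their main safety result, [1, Theorem 5.5], gives a threshold for the probability of losing the next packet. If this probability stays below the threshold in every MDP state, the undisturbed loop is almost surely asymptotically safe. This theorem supplies the constraint of their co-design problem and is the one their simulations set out to verify. The purpose of the present paper is to give it a short and complete proof.

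The other two safety theorems of [1] are also examined, but its optimization programs are not. All references to [1] are to the arXiv text of July 2018.

### B. Relevant Work and Contributions

The proof in [1] splits the expected Lyapunov function over all pairs of MDP state and power level. It derives a vector inequality from the joint transition matrix and identifies an induced matrix norm with the hypothesis. It concludes with Markov's inequality, a second summation and the Borel–Cantelli lemma. Related results for sampled continuous-time plants appear in [2], [3].

The tools used below are classical. Conditional drift estimates go back to Kushner [4], and minima of Lyapunov functions are common in switched systems [5]. The use of small moments to study almost sure stability is taken from the theory of jump linear systems [6]. Bounding a supremum by a sum before applying Markov's inequality is a step retained from [1].

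Two earlier lines of work use the same kind of hypothesis. Quevedo, Ahlén and Johansson [7] bound the mean covariance of a Kalman filter by conditioning on the previous network state, assuming a uniform margin. Cetinkaya, Ishii and Hayakawa [8], [9] prove almost sure stability of linear plants under time-varying losses. Their route passes through exponential moments of the loss count, Chernoff-type bounds and the Borel–Cantelli lemma. Recursion (11) below is a counterpart of their moment estimate, applied directly to the Lyapunov function.

The contributions are the following.

- Both assertions of [1, Theorem 5.5] are obtained from one conditional expectation (Theorem 1). The proof needs no decomposition over states, matrix norm, limit theorem or martingale theorem. It also needs no uniform margin for the first assertion. The disturbance estimate of [1, Theorem 5.7] follows from the same step (Theorem 2).
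- A linear example disproves the claim of safety in expectation in [1, Theorem 5.2]. For a unichain MDP with a limiting distribution, the same threshold gives almost sure safety, and the same rate holds for a fractional moment (Theorem 3).

Sections II–IV give the model, the safety notions and the assumptions. Section V states the results, Section VI gives the examples, and Section VII concludes. The theorems are proved in Appendix A.

**Notations:** The maximum norm is written $|\cdot|$. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\mathcal K_\infty$ of the unbounded ones. A function is of class $\mathcal{KL}$ if it is $\mathcal K_\infty$ in its first argument and tends to $0$ as the second grows. A function of three arguments is of class $\mathcal{KLL}$ if fixing either of the last two leaves a $\mathcal{KL}$ function.

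## II. Heterogeneous System Framework

### A. Markov Decision Process

The MDP has a finite state set $S$, finite action sets $A(s)$ and transition probabilities $p(s'|s,a)$. The power levels form a finite set $\Omega_p$. The joint policy may vary with time.

In state $s_k=s$, the policy independently draws an action from $\mu_k^m(\cdot|s)$ and the next power $p_{k+1}$ from $\mu_k^p(\cdot|s)$. The state then moves according to the chosen action, so its transition matrix is

$$P_k(s,s')=\sum_{a\in A(s)}p(s'|s,a)\,\mu_k^m(a|s).$$

### B. Nonlinear Networked Control System

Write $\gamma_k=0$ if packet $k$ is lost and $\gamma_k=1$ otherwise. Given $(s_k,p_k)$ and the past, a loss occurs with probability $\theta(s_k,p_k)\in[0,1)$.

Let $\mathcal F_k$ be generated by $(s_j,p_j,\gamma_j)_{j\le k}$. Summing over the next state and power gives $\mathbb P\{\gamma_{k+1}=0\,|\,\mathcal F_k\}=q_k(s_k)$, where

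$$q_k(s)=\sum_{s'\in S,\ p'\in\Omega_p}\theta(s',p')\,\mu_k^p(p'|s)\,P_k(s,s').\tag{1}$$

The plant and the controller are

$$x_{k+1}=f(x_k,u_k,w_k),\qquad u_k=K(\hat x_k),\qquad \hat x_k=\gamma_kx_k+(1-\gamma_k)\hat x_{k-1}.$$

Here $\hat x_{-1}=0$, and the initial state $x_0$ and the disturbance sequence $w$ are given. With $z_k=[x_k;\hat x_{k-1}]$, the loop satisfies

$$z_{k+1}=f_{\gamma_k}(z_k,w_k),\qquad |x_k|\le|z_k|,\qquad |z_0|=|x_0|.\tag{2}$$

In particular, $z_{k+1}$ is $\mathcal F_k$-measurable and takes finitely many values.

The proofs use no property of the loop beyond (2). They thus also cover the zero-input loop simulated in [1], where $z=x$. They do not use the distribution of $\gamma_0$ either. The initialization $\hat x_0=0$ of [1], which amounts to $\gamma_0=0$, is therefore included.

## III. Notions of Stochastic Safety

**Definition 1 (Stochastic Safety [1]).** Let $w=0$ and fix a safe radius $r>0$.

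- **E1.** The NCS is *asymptotically safe in expectation* (ASE) if there are $\beta\in\mathcal{KL}$ and $r'>0$ such that $\mathbb E|x_k|\le\beta(|x_0|,k)\le r$ whenever $|x_0|<r'$ and $k\ge0$.
- **P1.** The NCS is *almost surely asymptotically safe* (ASAS) if for each $\epsilon\in(0,1]$ there are $\xi\in\mathcal{KLL}$ and $r'>0$ such that, whenever $|x_0|<r'$ and $k'\ge0$,

$$\mathbb P\Big\{\sup_{k\ge k'}|x_k|\ge r\Big\}\le\xi(|x_0|,k',r)\le\epsilon,\qquad \mathbb P\Big\{\limsup_{k\to\infty}|x_k|\ge r\Big\}=0.$$

**Remark 1.** For a given $r$, ASAS follows from any bound

$$\mathbb P\Big\{\sup_{k\ge k'}|x_k|\ge r\Big\}\le g(|x_0|)\,\sigma^{k'},\qquad g\in\mathcal K_\infty,\quad 0<\sigma<1.\tag{3}$$

For the first requirement, take $\xi(v,k',u)=g(v)\sigma^{k'}e^{r-u}$ and $r'=g^{-1}(\epsilon)$. For the second, let $k'\to\infty$ in (3).

## IV. Standing Assumptions

**Assumption 1 (Multiple Lyapunov Functions).** There are functions $V_0,V_1$, functions $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\chi\in\mathcal K$, and constants $\varrho>0$ and $\lambda_0>\lambda_1>0$ such that, for $i\in\{0,1\}$ and all $z,w$:

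- (V1) $\alpha_1(|z|)\le V_i(z)\le\alpha_2(|z|)$;
- (V2) $V_i(f_i(z,w))\le\lambda_iV_i(z)+\chi(|w|)$;
- (V3) $V_i(z)\le\varrho V_{1-i}(z)$;
- (V4) $\varrho\lambda_1<1$.

This is [1, Assumption 4.1] with the ordering $\lambda_0>\lambda_1$, which is stated in the appendix of [1]. Put $\ell_i=\varrho\lambda_i$. The thresholds of [1] are the values of

$$\tau(\eta)=\frac{\eta-\varrho\lambda_1}{\varrho(\lambda_0-\lambda_1)},\qquad\text{and}\qquad q\le\tau(\eta)\iff q\ell_0+(1-q)\ell_1\le\eta.\tag{4}$$

The next assumption is [1, Assumption 4.3], read for products of every length. Theorems 1 and 2 do not use it.

**Assumption 2 (Unichain MDP).** Every finite product of transition matrices induced by decision rules is aperiodic with exactly one ergodic class.

## V. Stochastic Safety

The simplification comes from following the quantity

$$W_k=\min\{V_0(z_k),V_1(z_k)\}.$$

Unlike $V_{\gamma_k}(z_k)$, which is used in [1], it is known before packet $k$ is sent. It can therefore be taken outside the conditional expectation over that packet. By (V1), $\alpha_1(|x_k|)\le W_k$ and $W_0\le\alpha_2(|x_0|)$.

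**Proposition 1.** *Under Assumption 1,*

$$W_{k+1}\le\ell_{\gamma_k}W_k+\chi(|w_k|),\tag{5}$$

*and for all $t,r>0$ and $k'\ge0$,*

$$\mathbb P\Big\{\sup_{k\ge k'}|x_k|\ge r\Big\}\le\alpha_1(r)^{-t}\sum_{k\ge k'}\mathbb E[W_k^t].\tag{6}$$

*Proof:* Applying (V3) twice at a nonzero point gives $\varrho\ge1$. Hence $V_i(z_k)\le\varrho W_k$ for both $i$. Since $W_{k+1}\le V_{\gamma_k}(z_{k+1})$, condition (V2) gives (5).

On the event in (6), continuity of $\alpha_1$ gives $\sum_{k\ge k'}W_k^t\ge\sup_{k\ge k'}\alpha_1(|x_k|)^t\ge\alpha_1(r)^t$. Markov's inequality now gives (6). ∎

The main theorem is the following.

**Theorem 1 ([1, Theorem 5.5]).** *Let Assumption 1 hold and let $w=0$.*

*(i) If $q_k(s)<\tau(1)$ for all $k\ge0$ and $s\in S$, then the NCS is ASAS for every $r>0$.*

*(ii) If some $\eta\in[0,1)$ satisfies $q_k(s)<\tau(\eta)$ for all $k\ge0$ and $s\in S$, then for all $x_0$, $r>0$ and $k'\ge0$,*

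$$\mathbb P\Big\{\sup_{k\ge k'}|x_k|\ge r\Big\}\le\kappa(r)\,\eta^{k'}\alpha_2(|x_0|),\qquad \kappa(r)=\frac{\lambda_0}{\lambda_1(1-\eta)\alpha_1(r)}.\tag{7}$$

*Proof:* See Appendix A. ∎

**Remark 2.** The hypothesis of (i) allows $\sup_{k,s}q_k(s)=\tau(1)$. The argument in [1] infers from this hypothesis that the mean of the Lyapunov function decays geometrically. Example 1 shows that the mean need not even tend to zero. The proof given here handles this case by taking a square root.

The same recursion treats bounded disturbances.

**Theorem 2 ([1, Theorem 5.7]).** *Let Assumption 1 hold and let $|w_k|\le M_w$ for all $k$. Suppose that some $\eta\in(\varrho\lambda_1,1)$ satisfies $q_k(s)\le\tau(\eta)$ for all $k$ and $s$. Then, for all $x_0$ and all $\Delta,\epsilon>0$,*

$$\limsup_{k\to\infty}\mathbb P\{|x_k|\ge\Delta+\epsilon\}\le\frac{\chi(M_w)}{(1-\eta)\,\alpha_1(\Delta+\epsilon)}.\tag{8}$$

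*Proof:* See Appendix A. ∎

**Remark 3.** Estimate (8) is the bound for practical safety in probability in [1], and it is informative when its right side is below one. An upper limit is used because the limit need not exist.

The remaining safety claim, [1, Theorem 5.2], involves only the steady-state distribution $\bar\pi$ of $(s_k,p_k)$. It asserts that Assumptions 1 and 2 imply ASE whenever

$$\theta^T\bar\pi=\sum_{s,p}\theta(s,p)\bar\pi(s,p)<\tau(1).\tag{9}$$

Example 2 shows that this is false. The next theorem gives what does follow from (9).

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $w=0$. Suppose that the distribution of $(s_k,p_k)$ converges to some $\bar\pi$ satisfying (9). Then the NCS is ASAS for every $r>0$. Moreover, for each $\eta<1$ with $\theta^T\bar\pi<\tau(\eta)$, there are an integer $d\ge1$ and a constant $D$, independent of $x_0$, such that*

$$\Big(\mathbb E\big[\alpha_1(|x_k|)^{1/d}\big]\Big)^d\le D\,\eta^k\alpha_2(|x_0|),\qquad k\ge0.\tag{10}$$

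*Proof:* See Appendix A. ∎

## VI. Examples

### A. A policy without a uniform margin

**Example 1.** Consider the scalar loop $x_{k+1}=(\tfrac32-\gamma_k)x_k$ with $V_0=V_1=|x|$. Then $\varrho=1$, $\lambda_0=\tfrac32$, $\lambda_1=\tfrac12$ and $\tau(1)=\tfrac12$.

Take one MDP state and two power levels with loss probabilities $\tfrac12$ and $0$. Mix them so that $q_k=\tfrac12-2^{-k-2}$. Theorem 1(i) applies. However, the losses are independent, so

$$\mathbb E|x_k|\ge\tfrac12|x_0|\prod_{j\ge0}(1-2^{-j-2})\ge\tfrac14|x_0|\qquad\text{for all }k.$$

### B. Failure of safety in expectation

For $c>0$, consider the plant $x_{k+1}=c(x_k-u_k)$ with $u_k=\hat x_k$. Its two modes are

$$f_1(x,y)=(0,x),\qquad f_0(x,y)=(c(x-y),y).$$

The function $V(x,y)=|x|+|y|/2$ satisfies $V\circ f_1\le V/2$ and $V\circ f_0\le(2c+1)V$. If the first $k$ packets are all lost, then $x_k=c^kx_0$.

**Example 2.** Let $c=2$ and $V_0=V_1=V$. Assumption 1 holds with $\varrho=1$, $\lambda_0=5$ and $\lambda_1=\tfrac12$, so $\tau(1)=\tfrac19$. Take two states, one action and one power level, with

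$$P=\begin{bmatrix}35/36&1/36\\ 1/4&3/4\end{bmatrix},\qquad \theta=\begin{bmatrix}0\\ 3/4\end{bmatrix},\qquad \bar\pi=\begin{bmatrix}9/10\\ 1/10\end{bmatrix}.$$

Assumption 2 holds because $P$ is positive. Condition (9) holds because $\theta^T\bar\pi=\tfrac3{40}<\tfrac19$.

Start the chain in its stationary distribution $\bar\pi$. With probability $\tfrac1{10}(\tfrac34)^{2k-1}$, it is in the second state at times $0,\dots,k-1$ and all $k$ packets are lost. Hence, for $k\ge1$,

$$\mathbb E|x_k|\ge\tfrac2{15}\big(\tfrac98\big)^k|x_0|.$$

This diverges for every $x_0\ne0$, which disproves [1, Theorem 5.2].

The faulty step in [1] replaces the expectation of a product along the chain by the product of the expectations. In remote estimation it is already known that moment stability depends on the channel's transition matrix [10].

**Example 3.** ASE can also fail with independent losses, because (V1) does not let the mean of $V_i$ control the mean of $|x|$. Let $c=40$ and $V_0=V_1=\sqrt V$. Assumption 1 holds with $\varrho=1$, $\lambda_0=9$ and $\lambda_1=\tfrac34$, so $\tau(1)=\tfrac1{33}$.

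Take one state and one power level with $\theta=\tfrac1{36}$. Both (9) and the hypothesis of Theorem 1(i) hold, yet $\mathbb E|x_k|\ge(\tfrac{10}9)^k|x_0|$.

## VII. Conclusion

The almost sure safety theorem of [1] reduces to a scalar recursion for the smaller of its two Lyapunov functions. The first moment gives the exponential rate and the disturbance bound, and the moment of order one half covers policies without a uniform margin. The stationary condition of [1] does not ensure safety in expectation. For a unichain MDP with a limiting distribution, it does ensure almost sure safety.

## Appendix A: Proofs

***Proof of Theorem 1:*** Let $q=\sup_{k,s}q_k(s)$. By (1), $q\le\max\theta<1$. For $t>0$, put

$$m_t=q\,\ell_0^t+(1-q)\,\ell_1^t.$$

Let $k\ge1$. Given $\mathcal F_{k-1}$, the value $W_k$ is known and packet $k$ is lost with probability at most $q$. Since $\ell_0>\ell_1$, inequality (5) gives

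$$\mathbb E[W_{k+1}^t\,|\,\mathcal F_{k-1}]\le m_tW_k^t.\tag{11}$$

For the first step, $W_1^t\le\ell_0^tW_0^t\le(\lambda_0/\lambda_1)^tm_tW_0^t$, because $m_t\ge\ell_1^t$. Hence $\mathbb E[W_k^t]\le(\lambda_0W_0/\lambda_1)^tm_t^k$ for all $k\ge0$. Whenever $m_t<1$, inequality (6) yields

$$\mathbb P\Big\{\sup_{k\ge k'}|x_k|\ge r\Big\}\le\left(\frac{\lambda_0\,\alpha_2(|x_0|)}{\lambda_1\,\alpha_1(r)}\right)^t\frac{m_t^{k'}}{1-m_t}.\tag{12}$$

In case (ii), (4) gives $m_1\le\eta$. Then (12) with $t=1$ gives (7).

In case (i), (4) gives $m_1\le1$. The inequality $\sqrt\ell\le(1+\ell)/2$ is strict at $\ell_1<1$, which has weight $1-q>0$. Therefore $m_{1/2}<(1+m_1)/2\le1$. Now (12) with $t=\tfrac12$ has the form (3), so the NCS is ASAS. ∎

***Proof of Theorem 2:*** Condition (5) on $\mathcal F_{k-1}$ as in (11) and use (4). This gives

$$\mathbb E W_{k+1}\le\eta\,\mathbb E W_k+\chi(M_w),\qquad k\ge1.$$

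Hence $\limsup_k\mathbb E W_k\le\chi(M_w)/(1-\eta)$. Since $\alpha_1(|x_k|)\le W_k$, Markov's inequality gives (8). ∎

***Proof of Theorem 3:*** The proof uses Wolfowitz's theorem [11]:

> Suppose that every finite product of matrices from a finite set of stochastic matrices is aperiodic with exactly one ergodic class. Then for each $\delta>0$ there is an integer $\nu\ge1$ such that, in every product of at least $\nu$ factors, any two rows differ by at most $\delta$ in each entry.

Fix $\eta<1$ with $\theta^T\bar\pi<\tau(\eta)$. Such an $\eta$ exists by (9), and necessarily $\eta>\ell_1>0$. Choose $\delta>0$ with

$$\theta^T\bar\pi+(|S|+1)\delta\le\tau(\eta).$$

Apply Wolfowitz's theorem to the matrices of the deterministic decision rules, and put $d=\nu+1$. Each $P_k$ is a convex combination of these matrices. A product of $\nu$ matrices $P_k$ is thus a convex combination of products covered by the theorem, and its rows obey the same bound.

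For $k\ge d$,

$$\mathbb P\{\gamma_k=0\,|\,\mathcal F_{k-d}\}=h_k(s_{k-d}),\qquad h_k=P_{k-d}\cdots P_{k-2}\,q_{k-1}.$$

Since $0\le q_{k-1}\le1$, any two values of $h_k$ differ by at most $|S|\delta$. Also $\mathbb E\,h_k(s_{k-d})=\mathbb E\,\theta(s_k,p_k)\to\theta^T\bar\pi$. Hence there is $k_0\ge d$ such that $h_k\le\tau(\eta)$ for all $k\ge k_0$. By (4),

$$\mathbb E[\ell_{\gamma_k}\,|\,\mathcal F_{k-d}]\le\eta,\qquad k\ge k_0.\tag{13}$$

Next, split time into residue classes, as Hoeffding does for dependent sums [12]. Fix $k\ge k_0$. Let $Y_i$ be the product of the factors $\ell_{\gamma_j}$ with $k_0\le j<k$ and $j\equiv i\pmod d$, and let $n_i$ be their number.

If $j$ is the last index in $Y_i$, the earlier factors are $\mathcal F_{j-d}$-measurable. Removing the last factor repeatedly by (13) gives $\mathbb E Y_i\le\eta^{n_i}$. By (5), $W_k\le\ell_0^{k_0}W_0\prod_{i=0}^{d-1}Y_i$. Hölder's inequality then gives

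$$\big(\mathbb E[W_k^{1/d}]\big)^d\le\ell_0^{k_0}W_0\prod_{i=0}^{d-1}\mathbb E Y_i\le\ell_0^{k_0}\eta^{k-k_0}W_0\le D\eta^kW_0,$$

where $D=\max\{1,\ell_0/\eta\}^{k_0}$. For $k<k_0$, the final bound follows directly from $W_k\le\ell_0^kW_0$.

This proves (10). Inserting the same bound into (6) with $t=1/d$ gives (3) with $\sigma=\eta^{1/d}$, so the NCS is ASAS. ∎
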